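# Near-optimal bivariate splits for oblique decision tree induction in time subquadratic in the number of attributes

Claude

*Autonomous unpublished manuscript*

**Abstract**
Methods that find a bivariate oblique split with a global quality guarantee examine all pairs of the $m$ attributes. We show that this can be avoided on arbitrary real-valued data, with no assumption on margin, precision or distribution. For a fixed number of classes, a continuous concave impurity measure and a fixed $\varepsilon>0$, a randomized algorithm finds a split whose impurity per sample is within $\varepsilon$ of the optimum in time $O(m^{2-\delta})$, where $\delta>0$ depends on these parameters. For the standard measures, the randomized strong exponential time hypothesis forces $\delta$ to vanish with $\varepsilon$. A second algorithm has an exponent that does not depend on $\varepsilon$. For Gini impurity and entropy, if some split has gain $\varepsilon$, it finds one with gain polynomial in $\varepsilon$ in time $m^{1.59}\,\mathrm{poly}(1/\varepsilon)$, plus time linear in the number of samples. For fixed $\varepsilon$, the same exponent suffices to grow a tree that no further round of bivariate splits improves by more than $\varepsilon$. The results are asymptotic and rely on fast matrix multiplication.

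**Keywords** Decision trees · Bivariate oblique splits · Concave impurity measures · Subquadratic algorithms

## 1 Introduction

A bivariate oblique split is a rule
$$a_1X_{j_1}+a_2X_{j_2}+b\ge 0$$
on two of the attributes $X_1,\dots,X_m$. Bollwein and Westphal [1] compute such splits to global optimality by branch and bound and obtain small, accurate and readable trees. Their procedure is started once for every pair of attributes. However fast a single run becomes, the total time is quadratic in $m$, whereas it is linear for univariate splits. In this work we ask whether a global guarantee requires this loop over all pairs.

For binary attributes, the task resembles the search for two correlated vectors, for which subquadratic algorithms are known. It is therefore tempting to discretize the attributes first. A simple example shows why this fails. Let attribute $j$ take the value $t+\xi_{jt}$ on sample $t$, where $|\xi_{jt}|<1/2$. All attributes order the samples in the same way, so quantile binning makes them identical. Nevertheless, the rule $X_{j_1}\ge X_{j_2}$ compares the perturbations, however small they are, and it may classify the data perfectly for just one pair. Differences and ratios of strongly related measurements are a main reason for using bivariate splits, so such cases cannot be excluded.

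We prove that the loop can be avoided all the same. Impurities are measured per sample, and all algorithms are randomized.

- For a fixed number of classes, a continuous concave measure and a fixed $\varepsilon$, a split within $\varepsilon$ of the optimum can be found in time $O(m^{2-\delta})$ for some $\delta>0$ (Theorem 2). For classification error and Gini impurity, the problem has the same exponent as the search for the most correlated pair of binary vectors, up to a logarithmic factor in the accuracy and for exponents of at least $3/2$ (Theorems 2 and 7).
- For Gini impurity and entropy with $k$ classes, if a gain of $\varepsilon$ is possible, then a gain of $(\varepsilon/k)^{O(1)}$ can be obtained in time $(k/\varepsilon)^{O(1)}m^{1.59}+O(n)$ on $n$ samples (Theorem 3).

The second result also locates the exact optimum when its gain is bounded away from zero and few pairs are informative (Theorem 4), and it yields a complete tree building algorithm (Theorem 5).

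## 2 Related work and contribution

Bivariate trees were studied by Lubinsky [2] and Bioch et al. [3]. The method of [1] passes the best known impurity from one pair of attributes to the next, but it visits every pair. Kairgeldin and Carreira-Perpiñán [4] also enumerate the pairs, together with a fixed set of line orientations. Work in computational geometry concerns the dependence on the number of samples. Matheny and Phillips [5] approximate the best halfplane for one pair in time $\tilde O(n+\varepsilon^{-2})$, and Munteanu et al. [6] give conditional lower bounds in higher dimensions. Sampling and treating the pairs separately takes $m^2(\log m)^{O(1)}$ time for fixed $\varepsilon$. We know of no earlier bound with a smaller exponent for unrestricted real data.

Subquadratic algorithms are available when the score of a pair is an inner product. Valiant [7] finds outlying correlations by amplifying them, aggregating the vectors in blocks and multiplying matrices. Karppa et al. [8] lower his exponent to $2\omega/3$, where $\omega<2.372$ is the exponent of matrix multiplication [9], and Alman [10] simplifies their method. Alman et al. [11] treat approximate closest pairs, for which Rubinstein [12] proves a conditional lower bound. Thanei et al. [13] search for product terms $X_{j_1}X_{j_2}$ in subquadratic time. None of these results applies directly to oblique splits, because the score of a pair is an optimum over all lines, and the best line depends on both attributes.

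Our contribution consists of three steps that close this gap. First, we show that every bivariate split is a comparison of two attributes that have been normalized separately. This is in the spirit of Fredman's trick [14]. It leads to weighted dominance counts, which Matoušek [15] computes for all pairs by bucketing each coordinate. Chan [16] detects dominance in *all* coordinates in subquadratic time in moderate dimensions, but we have to maximize a weighted count. Second, we reduce this maximization to the binary case by a recursion on ties, which uses coordinate sampling as in locality-sensitive hashing [17]. Third, we amplify dominance counts by sampling from a multidimensional divide-and-conquer decomposition [18], whose size obeys a known binomial bound [19]. The aggregation that follows the amplification is that of [7, 8, 10].

## 3 Preliminaries

### 3.1 Splits and concave impurity measures

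The training set consists of $n$ points in $\mathbb R^m$ with labels $y_1,\dots,y_n\in\{1,\dots,k\}$, where $k\ge2$. We work on a real RAM with random access to the data. For a split $\theta$, let $s_\theta(t)=1$ if sample $t$ satisfies the rule and $s_\theta(t)=-1$ otherwise. Coefficients may be zero, so univariate and constant rules are included.

An impurity measure is a continuous, concave, nonnegative function $i$ on the probability simplex. The *standard measures* are classification error $1-\max_y p_y$, Gini impurity $\sum_y p_y(1-p_y)$ and entropy $-\sum_y p_y\ln p_y$. We put $I(u)=\|u\|_1\,i(u/\|u\|_1)$ and $I(0)=0$.

Let $p$ be the vector of relative class frequencies, and let $u_\theta$ be the vector of class counts of the samples that satisfy $\theta$, divided by $n$. The *impurity* and the *gain* of the split are
$$\hat I(\theta)=I(u_\theta)+I(p-u_\theta),\qquad G(\theta)=i(p)-\hat I(\theta).$$

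For weights $w\in[-1,1]^n$, the *score* of $\theta$ is the average of $w_ts_\theta(t)$ over the samples. Halfspaces on $d$ given attributes have VC dimension $d+1$. The uniform convergence bound for VC classes [20, Section 3] and a union bound over the sets of attributes give the following fact.

**Lemma 1** *Fix $d$ and the weights. Draw $N=O(\alpha^{-2}\log(2m/\beta))$ samples uniformly with replacement. With probability at least $1-\beta$, the score of every split on at most $d$ attributes changes by at most $\alpha$ when it is evaluated on this subsample.*

### 3.2 Correlated binary vectors

In the *correlation problem* with accuracy $\varepsilon$, we are given two sets $A,B$ of at most $M$ vectors in $\{-1,1\}^D$. We seek a pair $(a,b)\in A\times B$ whose correlation $\langle a,b\rangle/D$ is within $\varepsilon$ of the maximum. An exponent $\gamma\in[3/2,2]$ is *achievable at accuracy $\varepsilon$* if this can be done with probability $2/3$ in time $O(M^\gamma(D+\log M)^{O(1)})$.

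For fixed $\varepsilon\le1/2$, Alman et al. [11] find a $(1+\varepsilon)$-approximate closest pair between $A$ and $B$ in Hamming distance in randomized time
$$\big(DM+M^{2-\Omega(\varepsilon^{1/3}/\log(1/\varepsilon))}\big)(\log M)^{O(1)}.$$
Hence an exponent $2-\Omega(\varepsilon^{1/3}/\log(1/\varepsilon))$ is achievable at accuracy $\varepsilon$.

Throughout, success probabilities can be raised by repeating an algorithm and keeping the best answer.

## 4 Subquadratic algorithms for bivariate oblique splits

### 4.1 General outline

Both algorithms reduce the search to the following *dominance problem*. We are given two lists $A,B$ of at most $m$ vectors in $\mathbb R^N$ and weights $w\in[-1,1]^N$. The score of $(a,b)\in A\times B$ is
$$c(a,b)=\frac1N\sum_{t=1}^N w_t\,\mathrm{sg}(a_t-b_t),$$
where $\mathrm{sg}(z)=1$ for $z\ge0$ and $\mathrm{sg}(z)=-1$ otherwise.

We may pad the lists with copies of their members. In each coordinate, we order the disjoint union $A\cup B$ totally, breaking ties so that members of $A$ lie above members of $B$. Then $\mathrm{sg}(a_t-b_t)=1$ exactly if $a$ lies above $b$ in coordinate $t$.

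Algorithm 1 summarizes the common structure. The family $\Phi$ is constructed in Section 4.2, and two solvers for line 4 are given in Sections 4.3 and 4.5.

**Algorithm 1** Search for a bivariate oblique split.

```
1  Draw N samples; let x_1,...,x_m in R^N be the attribute columns
2  foreach weight vector w required by the impurity measure do
3      foreach pair of normalizations (φ, ψ) in Φ × Φ do
4          Solve the dominance problem for A = (φ(x_j))_j, B = (ψ(x_j))_j
5          Record the split that belongs to the pair found
6  return the best recorded split
```

### 4.2 Separating the two attributes

Consider columns $x,x'$ and a line through samples $p$ and $q$. In the generic case, the side on which sample $t$ lies is decided by comparing
$$\frac{x_t-x_p}{x_q-x_p}\quad\text{with}\quad\frac{x'_t-x'_p}{x'_q-x'_p}.$$
Each expression involves only one attribute. The next theorem extends this observation to all splits, including those on degenerate data. For bivariate splits, $E$ is the span of the all-ones vector $\mathbf 1$. Larger spaces are needed in Section 5.3.

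**Theorem 1** *Let $E\subseteq\mathbb R^N$ be a subspace of fixed dimension $e$ that contains $\mathbf 1$. There is an explicit family $\Phi$ of $N^{O(1)}$ maps $\varphi:\mathbb R^N\to\mathbb R^N$, each computable in time $O(N)$ and satisfying $\varphi(x)\in E+\mathrm{span}(x)$, with the following property. For all $x,x'\in\mathbb R^N$ and $z\in E+\mathrm{span}(x,x')$, there are $\varphi,\psi\in\Phi$ such that*
$$\mathrm{sg}(z_t)=\mathrm{sg}\big(\varphi(x)_t-\psi(x')_t\big)\quad\text{for all }t.$$

*Proof* Call a set $P$ of $e$ coordinates a *base* if the restriction $E\to\mathbb R^P$ is bijective. For a base $P$, let $x^P$ be the unique vector in $x+E$ that vanishes on $P$. The *elementary maps* are the zero map and, for every base $P$,

- the maps $x\mapsto\pm x^P$,
- the maps $x\mapsto\pm x^P/x^P_q$ for each coordinate $q$, with value $0$ if $x^P_q=0$,
- the constant maps $\pm f$, where $f\in E$ is $1$ on one coordinate of $P$ and $0$ on the others.

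Let $\Phi$ consist of all sums of $e+2$ elementary maps.

Put $V=E+\mathrm{span}(x,x')$. After adding a small positive multiple of $\mathbf 1$, we may assume that $z$ has no zero entry. The polyhedral cone $\{v\in V: z_tv_t\ge0\text{ for all }t\}$ is pointed. By Carathéodory's theorem, $z$ is a positive combination of at most $e+2$ of its extreme rays. No cancellation occurs in any coordinate, so every positive combination of the same rays has the signs of $z$. It therefore suffices to show that each extreme ray contains a nonzero vector $\varphi(x)-\psi(x')$ with $\varphi,\psi$ elementary.

Let $v$ span an extreme ray, and let $Z$ be its set of zero coordinates. The only vectors of $V$ that vanish on $Z$ are the multiples of $v$.

Suppose that $v\in E$. Then the coordinates in $Z$ have rank $e-1$ as functionals on $E$. An independent set of $e-1$ of them, together with one coordinate outside $Z$, is a base. The vector $v$ is a multiple of one of the associated vectors $f$.

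Suppose that $v\notin E$. Then no nonzero vector of $E$ vanishes on $Z$, so $Z$ contains a base $P$, and $v=\alpha x^P+\beta x'^P$ for some $\alpha,\beta$. If $v$ is a multiple of $x^P$ or of $x'^P$, we are done. Otherwise $\alpha\ne0$ and $x^P$ is not a multiple of $v$, so $x^P_q\neq0$ for some $q\in Z$. From $v_q=0$ we obtain $\beta x'^P_q=-\alpha x^P_q\ne0$. Hence
$$v=\alpha x^P_q\left(\frac{x^P}{x^P_q}-\frac{x'^P}{x'^P_q}\right),$$
which is a positive multiple of a vector of the required form. □

The construction provides the coefficients of $\varphi(x)$ and $\psi(x')$. Thus every pair considered in line 4 of Algorithm 1 defines a bivariate split with score $c(a,b)$ on the subsample. By Theorem 1, every partition of the subsample by a bivariate split arises in this way.

### 4.3 Branching on ties

We now bucket the vectors in each coordinate. Note that this compares different attributes on one sample, whereas ordinary binning compares different samples on one attribute. If the best pair rarely shares a bucket, the buckets determine its score almost exactly. If it often shares a bucket, a random coordinate is likely to place it in a much smaller subproblem.

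**Lemma 2** *There is an absolute constant $c_0>0$ with the following property. Fix $\varepsilon\in(0,1/2]$, and let $\gamma$ be achievable at accuracy $c_0\varepsilon/\log(1/\varepsilon)$. Then a pair whose score is within $\varepsilon$ of the maximum can be found with probability $0.9$ in time $O(m^\gamma(N+\log m)^{O(1)})$.*

*Proof* Put $\alpha=\varepsilon/5$ and $R=\lceil4/\alpha\rceil$. Let $K=2^\kappa$ be the least power of two with $K\ge4R^2$. Then $\kappa=O(\log(1/\varepsilon))$, so for suitable $c_0$ the exponent $\gamma$ is achievable at accuracy $\alpha'=\alpha/(\kappa+1)$. Pad $A\cup B$ so that its size is a power of $K$.

We describe a recursive procedure on sets $S\subseteq A\cup B$. It computes the true score of each pair it finds and retains the best one. If $|S|\le K$, it tries all pairs. Otherwise, in each coordinate, it divides $S$ into $K$ consecutive buckets of equal size, numbered in increasing order by $\kappa$-bit strings. It then performs two steps.

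*Step 1: binary search problem.* Say that $a$ and $b$ *tie* in coordinate $t$ if they share a bucket. Define $\tilde c(a,b)$ like $c(a,b)$, except that a tie in coordinate $t$ contributes $-|w_t|$. If the pair ties in a fraction $\vartheta$ of the coordinates, then
$$c(a,b)-2\vartheta\le\tilde c(a,b)\le c(a,b).\tag{1}$$

Choose $t\in\{1,\dots,N\}$ and $j\in\{1,\dots,\kappa+1\}$ uniformly. Using the bucket numbers in coordinate $t$, assign keys and coefficients as follows.

- If $j\le\kappa$, the key of $a\in A$ consists of its first $j$ bits. The key of $b\in B$ consists of its first $j$ bits with the last one flipped. The coefficient of $a$ is $w_t$ if its $j$th bit is one and $-w_t$ otherwise.
- If $j=\kappa+1$, the keys are the complete bucket numbers, and the coefficient of $a$ is $-|w_t|$.

For given $a,b,t$, the keys agree for exactly one $j$, and the coefficient is then the contribution of coordinate $t$ to $\tilde c$.

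Give each key an independent uniform sign. Let $f(b)$ be the sign of the key of $b$. Let $f(a)$ be the sign of the key of $a$, multiplied by an independent $\pm1$ variable whose mean is the coefficient of $a$. Then
$$\mathbb E[f(a)f(b)]=\tilde c(a,b)/(\kappa+1).$$
Take $D=O(\alpha'^{-2}\log m)$ independent copies of $f$. By Hoeffding's inequality, with probability $0.9$ all correlations of the resulting binary vectors are within $\alpha'$ of their means. Solve the correlation problem for these vectors with accuracy $\alpha'$. With probability at least $1/2$ in total, the pair found maximizes $\tilde c$ on $S$ up to $3\alpha$.

*Step 2: branching.* Choose $R$ coordinates independently and uniformly. For each of them, recurse on each of its $K$ buckets.

Let $(a^*,b^*)$ be an optimal pair, with score $c^*$. We claim that a call on a set containing both members finds a score of at least $c^*-\varepsilon$ with probability at least $1/2$. If the pair ties in less than a fraction $\alpha$ of the coordinates, then (1) shows that Step 1 yields a score of at least $c^*-5\alpha$ with this probability. Otherwise, by induction on $|S|$, each of the $R$ independent trials in Step 2 succeeds with probability at least $\alpha/2$. All of them fail with probability at most $e^{-2}<1/2$. This proves the claim, and four repetitions give probability $0.9$.

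The running time satisfies
$$T(M)\le RK\,T(M/K)+O\big(M^\gamma(N+\log m)^{O(1)}\big).$$
Since $RK^{1-\gamma}\le R/\sqrt K\le1/2$, the costs of the levels decrease geometrically. □

### 4.4 Near-optimal splits

It remains to pass from weighted counts to impurities. For this we use the fact that a concave function is an infimum of linear ones.

**Theorem 2** *Fix $k$, a continuous concave impurity measure and $\varepsilon\in(0,1/2]$. There are $\delta>0$ and an algorithm that, on every training set, runs in time $O(m^{2-\delta})$ and returns with probability at least $2/3$ a bivariate split $\theta$ with*
$$\hat I(\theta)\le\min_{\theta'}\hat I(\theta')+\varepsilon.$$
*For the standard measures, one can take $\delta=c_1\varepsilon^{1/3}/\log^2(k/\varepsilon)$ with an absolute constant $c_1>0$. For classification error and Gini impurity, the time can be made $O(m^\gamma(\log m)^{O(1)})$ for every $\gamma$ that is achievable at accuracy $c_1\varepsilon/\log(1/\varepsilon)$.*

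*Proof* For every point $q$ of the simplex, there is a vector $\lambda$ with $\langle\lambda,\cdot\rangle\ge i$ on the simplex and $\langle\lambda,q\rangle<i(q)+\varepsilon/4$. By continuity and compactness, there are $\Lambda\ge1$ and a finite set $\mathcal L\subseteq[0,\Lambda]^k$ such that
$$i(q)\le\min_{\lambda\in\mathcal L}\langle\lambda,q\rangle\le i(q)+\varepsilon/4\quad\text{for all }q.\tag{2}$$
With $e_y$ denoting a unit vector, the standard measures admit the following choices.

- For classification error, use the vectors $\mathbf 1-e_y$, so that $\Lambda=1$.
- For Gini impurity, use $\lambda_y=\|e_y-q\|_2^2$, so that $\Lambda=2$.
- For entropy, use $\lambda_y=-\ln\big((1-\frac\varepsilon{16})q_y+\frac{\varepsilon}{16k}\big)$, so that $\Lambda=\ln(16k/\varepsilon)$.

The function $I$ is uniformly continuous on the nonnegative vectors with $\|u\|_1\le1$. Apply Lemma 1 with the $k$ class indicators as weights. With probability $0.9$, a subsample of size $N=O(\log m)$ preserves the impurity of every split up to $\varepsilon/4$. It now suffices to optimize on the subsample up to $\varepsilon/2$.

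For $\lambda,\lambda'\in\mathcal L$, put $w_t=(\lambda'_{y_t}-\lambda_{y_t})/\Lambda$. On the subsample,
$$\langle\lambda,u_\theta\rangle+\langle\lambda',p-u_\theta\rangle=\frac12\langle\lambda+\lambda',p\rangle-\frac\Lambda2\cdot\frac1N\sum_tw_ts_\theta(t).\tag{3}$$
By (2), the left side is at least $\hat I(\theta)$, and for suitable $\lambda,\lambda'$ it is at most $\hat I(\theta)+\varepsilon/4$.

Run Algorithm 1 with all these weight vectors, using Lemma 2 with accuracy $\varepsilon/(2\Lambda)$. Return the recorded split with the least impurity on the subsample. By Theorem 1, one call contains an optimal split of the subsample together with its suitable $\lambda,\lambda'$. With probability $0.9$, that call finds a split for which (3) exceeds the optimal impurity by at most $\varepsilon/4+\varepsilon/4$.

There are $(\log m)^{O(1)}$ calls. The time bounds follow from Lemma 2, Section 3.2 and the values of $\Lambda$, where logarithmic factors are absorbed by decreasing $\delta$. □

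### 4.5 An exponent that does not depend on the accuracy

Tree induction can make progress with any split of substantial gain. To find such a split faster, we raise all scores to a power $q$, which separates large scores from small ones.

Encoding one comparison exactly as an inner product, as in Step 1 above, loses a factor of order $\log m$. Doing so independently $q$ times would lose $(\log m)^q$, which is too much when $q$ is proportional to $\log m$. The next lemma lets all $q$ comparisons share one budget of halving steps.

**Lemma 3** *Let $|A\cup B|=M=2^h$, let $q\ge1$, and put $L=\binom{h+q}{q}$. In time $M(h+q)^{O(1)}$ one can sample a function $f:A\cup B\to[-1,1]$ such that*
$$\mathbb E[f(a)f(b)]=c(a,b)^q/L\quad\text{for all }(a,b)\in A\times B.$$

*Proof* Choose coordinates $t_1,\dots,t_q$ independently and uniformly. Independently, choose $(j_1,\dots,j_q)$ uniformly among the $L$ tuples of nonnegative integers with sum at most $h$.

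We maintain a partition into groups, starting with the single group $A\cup B$. To *halve* a group means to divide it, by the order in the current coordinate, into a lower and an upper part whose sizes differ by at most one. Round $r=1,\dots,q$ uses coordinate $t_r$ and proceeds as follows.

1. Halve all groups $j_r$ times in succession.
2. Halve each resulting group once more, into a lower part $S^-$ and an upper part $S^+$. Replace the group by
$$(A\cap S^+)\cup(B\cap S^-)\quad\text{and}\quad(A\cap S^-)\cup(B\cap S^+).$$
3. Give the members of $A\cap S^+$ the factor $w_{t_r}$ and the members of $A\cap S^-$ the factor $-w_{t_r}$.

Finally, give each group an independent uniform sign. Let $f(b)$ be the sign of the group of $b$. Let $f(a)$ be the sign of the group of $a$, multiplied by the $q$ factors of $a$.

Fix $a$, $b$ and the coordinates. Members that end a round in different groups remain in different groups. If $a$ and $b$ begin round $r$ together, they end it together precisely when the first $j_r$ halvings do not separate them and the next one does. Given the earlier choices, exactly one $j_r\ge0$ has this property. For that value, the factor of $a$ is $w_{t_r}\mathrm{sg}(a_{t_r}-b_{t_r})$.

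Hence exactly one tuple of nonnegative integers leaves $a$ and $b$ in the same final group. That group has at least two and at most $\lceil2^{h-j_1-\dots-j_q}\rceil$ members. So the tuple has sum less than $h$ and is drawn with probability $1/L$. For every other tuple, the independent signs make the expectation of $f(a)f(b)$ zero. Averaging over the coordinates gives the assertion. □

**Lemma 4** *For every $\eta>0$ there is $C_0\ge1$ with the following property. If $\rho\in(0,1]$ and some pair has $|c(a,b)|\ge\rho$, then a pair with $|c(a,b)|\ge(\rho/2)^{C_0}$ can be found with probability $0.9$ in time $O(N\rho^{-4}m^{2\omega/3+\eta})$. The time bound also holds if no such pair exists.*

*Proof* Pad $A\cup B$ to size $M=2^h\ge16$ with $M=O(m)$. For a small constant $\nu\in(0,1/2)$, put
$$q=\left\lceil\frac{\nu h}{\log_2(2/\rho)}\right\rceil,\qquad\mu=\frac{\rho^q}{L},\qquad\tau=\rho\,(\rho/2)^{1/\nu}.$$
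We have $q\le\nu h+1$ and $\rho^q\ge(\rho/2)M^{-\nu}$. The binomial theorem gives $L\le(1+\nu)^{h+q}\nu^{-q}$. We can therefore fix $\nu$, depending only on $\eta$, so that
$$1/\mu=O(M^{\eta/8}/\rho).\tag{4}$$
Moreover, $\tau^q/L\le\mu/M$. We will find a pair with $|c|\ge\tau$, so $C_0=1+1/\nu$ suffices.

Put $g=\lceil M^{1/3}\rceil$ and $\beta=\mu/(4\sqrt g)$, and note that $\mu/M\le\beta/2$. Draw $D=\Theta(g\mu^{-2}\log M)$ independent functions from Lemma 3 and collect their values in vectors $F(a),F(b)\in[-1,1]^D$. By Hoeffding's inequality, with probability $0.95$ every value $r(a,b)=\langle F(a),F(b)\rangle/D$ is within $\beta/2$ of its mean. In that case,
$$|c(a,b)|\ge\rho\ \Rightarrow\ |r(a,b)|\ge\mu/2,\qquad |c(a,b)|<\tau\ \Rightarrow\ |r(a,b)|\le\beta.$$

Divide $A$ and $B$ into $O(g^2)$ blocks of size at most $g$. Draw independent uniform signs $\sigma_a,\sigma_b$. For each pair of blocks, consider
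$$Z(A',B')=\sum_{a\in A',\,b\in B'}\sigma_a\sigma_b\,r(a,b)^2.$$

- Suppose all pairs in $A'\times B'$ have $|c|<\tau$. Then $\mathbb E Z^2\le g^2\beta^4$. Since $\mu^2/4=4g\beta^2$, the event $|Z|\ge\mu^2/4$ has probability at most $1/16$.
- Suppose some $(a,b)\in A'\times B'$ has $|c|\ge\rho$. Fix all signs except $\sigma_a$ and $\sigma_b$. The average of $\sigma_a\sigma_bZ$ over the four remaining choices is $r(a,b)^2\ge\mu^2/4$. So the event has probability at least $1/4$.

Repeat with $O(\log M)$ independent choices of signs, and flag a pair of blocks if the event occurs in at least one eighth of the trials. With probability $0.95$, no pair of the first kind is flagged and all pairs of the second kind are. An exhaustive search of any one flagged pair of blocks then succeeds, in time $O(g^2N)$.

To compute all values $Z$, we use the identity
$$Z(A',B')=D^{-2}\Big\langle\sum_{a\in A'}\sigma_aF(a)F(a)^{\mathsf T},\ \sum_{b\in B'}\sigma_bF(b)F(b)^{\mathsf T}\Big\rangle.$$
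Each sum is a product of a $D\times g$ and a $g\times D$ matrix. All sums together cost $(D/g)^2g^{2+\omega+o(1)}$. All inner products then form one product of an $O(g^2)\times D^2$ and a $D^2\times O(g^2)$ matrix, which costs $(D/g)^2g^{2\omega+o(1)}$. Generating the vectors costs $DM(\log M)^{O(1)}$.

Since $\omega\ge2$, these costs total $\mu^{-4}M^{2\omega/3+o(1)}$. Ordering the coordinates costs $O(NM\log M)$. The bound now follows from (4). □

For Gini impurity and entropy, gains and scores are polynomially related. This leads to our second main result.

**Theorem 3** *For every $\eta>0$ there is a constant $C$ such that the following holds for Gini impurity and entropy. Given any training set and $\varepsilon\in(0,1]$, an algorithm with running time*
$$O\big((k/\varepsilon)^C\,m^{2\omega/3+\eta}+n\big)$$
*either returns a bivariate split with gain at least $(\varepsilon/k)^C$ or reports failure. If some bivariate split has gain at least $\varepsilon$, it returns a split with probability at least $2/3$. In particular, the exponent of $m$ can be taken to be $1.59$.*

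*Proof* For each class $y$, use the weights $w_t=\mathbb 1[y_t=y]-p_y$. With $\pi=\|u_\theta\|_1$, the score of $\theta$ is $2(u_{\theta,y}-\pi p_y)$. Let $\Delta(\theta)$ be the largest absolute value of these $k$ scores. We claim that
$$\Delta(\theta)^2\le G(\theta)\le k\sqrt{\Delta(\theta)}.\tag{5}$$

This is clear for $\pi\in\{0,1\}$. Otherwise, the class distributions $p',p''$ on the two sides satisfy
$$\|p'-p\|_\infty=\frac{\Delta}{2\pi},\qquad\|p''-p\|_\infty=\frac{\Delta}{2(1-\pi)}.$$
The gain is the weighted average of the divergences of $p'$ and $p''$ from $p$. The divergence is the squared Euclidean distance for Gini impurity and the Kullback–Leibler divergence for entropy. Both dominate the squared maximum norm, the latter by Pinsker's inequality. Hence $G\ge\Delta^2/(4\pi(1-\pi))\ge\Delta^2$.

For the upper bound, write $i(p)=\sum_y\phi(p_y)$ with $\phi(x)=x(1-x)$ or $\phi(x)=-x\ln x$. By concavity,
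$$|\phi(x+z)-\phi(x)|\le\max\{\phi(z),\phi(1-z)\}\le\sqrt z\quad\text{for }0\le x\le x+z\le1.$$
Thus $G\le k(\sqrt\pi+\sqrt{1-\pi})\sqrt{\Delta/2}\le k\sqrt\Delta$, which proves (5).

Put $\rho=(\varepsilon/k)^2/2$ and $\tau=(\rho/2)^{C_0}$, where $C_0$ is the constant of Lemma 4 for $\eta/2$. By Lemma 1, with probability $0.9$ a subsample of size $N=O(\tau^{-2}\log(km))$ preserves all scores for all $k$ weight vectors up to $\tau/2$. Run Algorithm 1 with these weights and with Lemma 4. Take the recorded split of largest absolute score, evaluate its gain on the full training set, and return it if the gain is at least $(\varepsilon/k)^C$.

Suppose that some split has gain at least $\varepsilon$. By (5) it has $\Delta\ge2\rho$, so one of its absolute scores on the subsample is at least $\rho$. By Theorem 1 and Lemma 4, with probability $0.9$ some recorded split has absolute score at least $\tau$. The selected split then has $\Delta\ge\tau/2$ and, by (5), gain at least $\tau^2/4$.

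There are $kN^{O(1)}$ calls to Lemma 4. Since $\varepsilon/k\le1/2$, a sufficiently large $C$ gives both $\tau^2/4\ge(\varepsilon/k)^C$ and the time bound. □

The lists $A$ and $B$ may be formed from different sets of attributes. So Theorem 3 also holds for splits with $j_1\in J_1$ and $j_2\in J_2$, where $m$ is replaced by $\max\{|J_1|,|J_2|\}$.

## 5 Extensions for the tree building algorithm

In Sections 5.1 and 5.2, the measure is Gini impurity or entropy. The parameters $k$, $\varepsilon\in(0,1]$ and $\eta>0$ are fixed, with $\gamma=2\omega/3+\eta<2$, and $C$ is the constant of Theorem 3.

### 5.1 Exact optimal splits

Call an ordered pair of attributes *informative* if it admits a split with gain at least $(\varepsilon/k)^C$. Theorem 3 can serve as the bounding rule of a search that branches on sets of attributes.

**Theorem 4** *Suppose that at most $Q\ge1$ pairs are informative. Without knowing $Q$, one can compute in time*
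$$O\big((m^\gamma Q^{1-\gamma/2}+Qn)\log^2m\big)$$
*a list of at most $Q$ pairs that, with probability at least $2/3$, contains every pair admitting a gain of at least $\varepsilon$.*

*Proof* A subproblem is a product $J_1\times J_2$ of sets of attributes, and the root contains all pairs. Run Theorem 3 on the subproblem $O(\log m)$ times and prune it if every run fails. Otherwise, output it if it is a single pair. If it is larger, halve both sets and recurse on the nonempty products.

Every unpruned subproblem contains an informative pair, and subproblems of equal depth are disjoint. So the list has at most $Q$ entries, and depth $j$ has at most $\min\{4^j,4Q\}$ subproblems. Each costs $O(((m/2^j)^\gamma+n)\log m)$. The inequality $\min\{4^j,4Q\}\le2^{j\gamma}(4Q)^{1-\gamma/2}$ gives the time bound after summing over $O(\log m)$ depths.

A pair with gain at least $\varepsilon$ lies in $O(\log m)$ subproblems. With enough repetitions, it is lost with probability at most $1/(3m^2)$. A union bound completes the proof. □

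If the optimal gain is at least $\varepsilon$, an exact method such as that of [1] only has to be run on the listed pairs. For $Q=m^{2-\beta}$ and $\gamma=1.6$, the term $m^\gamma Q^{1-\gamma/2}$ equals $m^{2-\beta/5}$. Under these conditions, the dependence on $m$ is subquadratic for every $\beta>0$.

### 5.2 Growing a tree

Top-down induction is commonly stopped when further splits would bring little gain. Such a state can be reached without enumerating the pairs. The impurity of a tree is the average impurity of its leaves, weighted by their shares of the samples.

**Theorem 5** *In time $O(m^{2\omega/3+\eta}+n)$ one can grow a bivariate tree whose size is bounded in terms of $k,\varepsilon,\eta$ and which, with probability at least $2/3$, has the following property. Splitting every leaf by its own optimal bivariate split lowers the impurity of the tree by at most $\varepsilon$. In particular, the impurity of the tree exceeds that of the optimal single split by at most $\varepsilon$.*

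*Proof* Put $\tau=(\varepsilon/2k)^C$ and $H=\lceil2k^2/(\tau\varepsilon)\rceil$. At every node of depth less than $H$, apply Theorem 3 with parameter $\varepsilon/2$ to the samples of that node. Use the split if one is returned, and make the node a leaf otherwise. There are fewer than $2^H$ such nodes. With a constant number of repetitions per node, with probability at least $2/3$ no leaf of depth less than $H$ admits a gain of $\varepsilon/2$.

A split at a node holding a share $\pi$ of the samples lowers the impurity of the tree by at least $\pi\tau$. Impurities lie in $[0,k]$, so the leaves at depth $H$ hold a total share of at most $k/(\tau H)\le\varepsilon/(2k)$. Splitting these leaves gains at most $\varepsilon/2$ in total, and so does splitting all the others.

For the last assertion, apply the optimal single split in every leaf. The resulting partition refines that split, so by concavity its impurity is no larger. □

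### 5.3 Splits on more than two attributes

The same savings are possible for any fixed number of attributes per split.

**Theorem 6** *For fixed $d\ge2$, Theorems 2 and 3 hold for oblique splits on at most $d$ attributes, with each exponent of $m$ increased by $d-2$. The constant $C$ and the implied constants may depend on $d$.*

*Proof* Lemma 1 covers these splits. For every set of $d-2$ attributes, run lines 2–5 of Algorithm 1 with the family that Theorem 1 gives for the span $E$ of $\mathbf 1$ and the corresponding columns. Every pair considered defines a split on at most $d$ attributes, and every partition of the subsample by such a split occurs in some call. Both proofs require only one particular call to succeed, so they apply unchanged. □

## 6 Limits of the approach

Theorem 2 reduces the search for a split to the correlation problem. We now prove the converse, which explains why its exponent depends on $\varepsilon$.

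The randomized strong exponential time hypothesis (SETH) states that for every $\delta>0$ there is an $r$ such that $r$-SAT on $v$ variables has no bounded-error algorithm with time $O(2^{(1-\delta)v})$. Rubinstein's reduction [12] shows that, under this hypothesis, for every $\delta>0$ there is $\xi>0$ such that a $(1+\xi)$-approximate closest pair between two sets of $M$ binary vectors of length $O(\log M)$ cannot be found in time $O(M^{2-\delta})$.

**Theorem 7** *Consider a standard measure, two classes and attribute values in $\{-1,1\}$. Let $\varepsilon>0$ be sufficiently small and $\gamma\in[3/2,2]$. If a split within $\varepsilon$ of the optimum can be found with probability $2/3$ in time $O(m^\gamma(n+\log m)^{O(1)})$, then $\gamma$ is achievable at accuracy $O(\varepsilon)$. Consequently, under randomized SETH, for every $\delta>0$ there is $\varepsilon>0$ for which time $O(m^{2-\delta}n^{O(1)})$ is impossible.*

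*Proof* Take an instance $A,B$ of the correlation problem and append $3D$ ones to each vector. A correlation $\rho_0$ becomes $\rho=(3+\rho_0)/4\in[1/2,1]$. Create one attribute per vector and one sample for each triple $(t,\sigma,\sigma')$, where $t$ is a coordinate and $\sigma,\sigma'\in\{-1,1\}$. On this sample, attribute $a\in A$ has value $\sigma a_t$, attribute $b\in B$ has value $\sigma'b_t$, and the label is $\sigma\sigma'$.

Two attributes from the same list are jointly independent of the label, so they give no gain. For $a\in A$ and $b\in B$ with correlation $\rho$, the values $(X,X')$ are uniform on $\{-1,1\}^2$, and the conditional mean of the label is $\rho XX'$. Let $\Gamma(\rho)$ be the optimal gain for this distribution.

The class frequencies on each side of a given split are affine in $\rho$, and $I$ is concave. So $\Gamma$ is convex, with $\Gamma(0)=0$. Cutting off one corner shows that $\Gamma(1/2)>0$ for each standard measure. Hence $\Gamma$ has slope at least $2\Gamma(1/2)$ on $[1/2,1]$. For $\varepsilon<\Gamma(1/2)$, a split within $\varepsilon$ of the optimum must therefore use a pair in $A\times B$ whose original correlation is within $2\varepsilon/\Gamma(1/2)$ of the maximum. This proves the first assertion.

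For the second, we use the parity embedding of Kushilevitz et al. [21]. Pairs at distance zero are found by sorting. Otherwise, try every value $r\ge1$ of the smallest distance. Form new coordinates by multiplying the $\pm1$ entries in a random set that contains each old coordinate independently with probability $1/(4r)$. A pair at distance $s$ then has expected correlation $(1-\frac1{2r})^s$. This is at least $1/2$ for $s=r$, and it is at most $e^{-\xi/2}$ times that value for $s\ge(1+\xi)r$. With $O(\xi^{-2}\log M)$ new coordinates, the correlation problem with a suitable accuracy $\Omega(\xi)$ thus yields a $(1+\xi)$-approximate closest pair. We may assume $\delta\le1/2$, and Rubinstein's bound for $\delta/2$ completes the proof. □

## 7 Conclusion and future work

For any fixed additive tolerance, a globally near-optimal bivariate split can be found without examining every pair of attributes, even if the data are arbitrary real numbers. Under randomized SETH, the exponent for a single split must tend to two as the tolerance shrinks. For Gini impurity and entropy, this obstacle disappears when one asks for a split of polynomially related gain, or for a tree of bounded size that is nearly as pure as the best split. The exponent $1.59$ then suffices.

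The algorithms have not been implemented. Their logarithmic factors and the constant $C$ are large, and the size bound in Theorem 5 is exponential in a power of $k/\varepsilon$. It would be useful to learn whether the normalization of Section 4.2 and the branching of Section 4.3, combined with a practical correlation search, speed up induction on wide data sets. It also remains open whether Theorem 3 extends with the same exponent to curved splits, for which the two attributes no longer separate.
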